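# Finding a Point of Attraction for Successive Projections onto Complex Multiprojective Hypersurfaces in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of successive projections (MOSP) approaches the intersection of nonconvex sets when it is started at a point of attraction, but its theory does not say how to find such a point. We solve this problem for $n$ hypersurfaces in a product of complex projective spaces of total dimension $n$. The number of factors and the degrees are arbitrary. We assume that the dependence of the equations on the factors satisfies Hall's condition, and that their normalized coefficients carry Gaussian noise of size $\sigma$. A randomized continuation algorithm, working in exact arithmetic, computes a metric and a point of attraction in expected time polynomial in the number of coefficients and in $1/\sigma$. This answers the multihomogeneous form of Smale's 17th problem for randomized algorithms. As an application, every system satisfying Hall's condition can be solved to residual $\epsilon$ in expected time polynomial in its size and in $1/\epsilon$. This includes quantum satisfiability with a system of distinct representatives.

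**Key Words.** Successive projections, points of attraction, multihomogeneous systems, permanents, smoothed complexity.

## 1. Introduction

Many feasibility problems consist of a large number of constraints, each involving only a few of the unknowns. A single constraint is then easy to enforce, and it is natural to project onto the constraint sets in turn. Combettes and Trussell (Ref. 1) formulated this method for nonconvex sets in metric spaces. Their convergence theorem requires a start at a *point of attraction*. They identified the search for such a point as a potential limitation of the method, and proposed a heuristic for it.

As an illustration, consider $n$ unknown unit vectors $x_1,\dots,x_n$ in $\mathbb C^2$, subject to $n$ equations, each of which is trilinear in three of the unknowns. Suppose that each equation can be assigned one of its own unknowns, no unknown being used twice. Then a solution exists, whatever the coefficients. The proof is a count of intersections and gives no efficient way to locate a solution.

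More generally, let

$$X=\mathbb P^{n_1}\times\cdots\times\mathbb P^{n_p},\qquad n=n_1+\cdots+n_p,\qquad n_j\ge1,$$

be a product of complex projective spaces. Let $S_i\subset X$ be the zero set of a polynomial $f_i$ which is homogeneous of degree $d_{ij}\ge0$ in the $j$th factor. *Hall's condition* requires that, for every set $I$ of equations,

$$\operatorname{card}I\le\sum\{n_j\mid d_{ij}>0\text{ for some }i\in I\}.\tag{1}$$

It is necessary and sufficient for the sets to meet for all values of the coefficients.

The purpose of this paper is to show that, for $n$ equations with Gaussian noise of size $\sigma$ on their normalized coefficients, condition (1) also suffices to *find* a point of attraction. The expected cost, in exact arithmetic, is polynomial in $1/\sigma$ and in the number of monomials of the given multidegrees. From the computed point, and in a metric chosen by the algorithm, the MOSP converges linearly. The expected number of cycles per digit of accuracy is polynomial as well.

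The main obstacle is that a small motion of one set can move a solution by an exponentially larger amount. We overcome it by imposing the constraints one at a time and changing the metric at each stage. One inequality between permanents supplies both the order and the metrics.

Section 2 collects definitions and known tools, and Section 3 reviews earlier work. The algorithm and the main result, Theorem 4.1, are in Section 4. Section 5 treats data without noise, and Section 6 concludes.

## 2. Hypersurfaces in Products of Projective Spaces

Until Section 5, there are exactly $n$ equations. An *operation* is an arithmetic operation, comparison, or square root on real numbers, or a draw of a uniform or normal variable. The constants in $O(\cdot)$ are absolute.

**2.1. Metrics and Projections.** A point $x\in X$ is represented by unit vectors $x_j\in\mathbb C^{n_j+1}$. Given weights $\mu_j\ge1$, we set

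$$\operatorname{dist}_\mu(x,y)^2=\sum_j\mu_j\arccos^2|\langle x_j,y_j\rangle|,\qquad \|v\|_\mu^2=\sum_j\mu_j|v_j|^2.$$

Let $\Pi_i$ be the set-valued projection onto $S_i$ in this metric, let $\Pi=\Pi_1\circ\cdots\circ\Pi_n$, and let $S=\bigcap S_i$. A *sequence of successive projections* (SOSP) satisfies $x^{\nu+1}\in\Pi(x^\nu)$.

As in Ref. 1, the *radius of attraction* is the infimum of the distances to $S$ of those points of $S_1\setminus S$ from which a cycle can fail to reduce that distance. The *region of attraction* consists of $S$ and the points of $S_1$ closer to $S$ than this radius. A point is a *point of attraction* if every SOSP starting there meets this region.

**2.2. Polynomials.** Let $H_d$ be the space of polynomials of multidegree $d=(d_1,\dots,d_p)$. We identify it with a space of partially symmetric tensors and give it their Euclidean norm, the Bombieri–Weyl norm. Thus $h(y)$ is the value of a multilinear form of norm at most $\|h\|$, with $y_j$ repeated $d_j$ times, and $\|gh\|\le\|g\|\,\|h\|$.

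A *standard Gaussian* polynomial $\xi$ has independent coordinates of density $e^{-|z|^2}/\pi$ in an orthonormal basis. For each $x\in X$, the value $\xi(x)$ has this same density.

From now on, $d_i=(d_{i1},\dots,d_{ip})$ is the multidegree of $f_i$, and

$$N=\sum_i\dim H_{d_i},\qquad D=\max_i\sum_jd_{ij}.$$

Note that $n\le N$ and $D\le N$.

**2.3. Bézout Numbers.** A *subproduct of type* $k=(k_1,\dots,k_p)$ is a product $Y$ of linear subspaces $Y_j\subset\mathbb P^{n_j}$ of dimensions $k_j$. The index $j$ is *active* if $k_j\ge1$. The tangent space $T_x$ of $Y$ consists of the vectors $v=(v_j)$ with $v_j\perp x_j$ and $v_j$ in the vector space underlying $Y_j$. A system of polynomials is *regular* on $Y$ if its differentials are linearly independent on $T_x$ at each common zero $x\in Y$.

The following statement combines theorems of Bertini, Bézout, and Wirtinger.

**Theorem 2.1.** See Ref. 2. Consider systems of $m$ polynomials of multidegrees $c_1,\dots,c_m$ on a subproduct $Y$ of type $k$, and put $P(\omega)=\prod_i\sum_jc_{ij}\omega_j$.

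(i) The systems which are not regular form a proper algebraic subset.

(ii) If $m=\dim Y$, the number of zeros of a regular system is the coefficient of $\omega^k$ in $P$.

(iii) If $m=\dim Y-1$, the zeros of a regular system form a smooth compact curve $C$, possibly empty or disconnected. Let $\tau$ and $dA$ be its unit tangent vector and area element for the weights $\mu_j=1$. For active $j$, the integral $\pi^{-1}\int_C|\tau_j|^2dA$ is the coefficient of $\omega^k/\omega_j$ in $P$.

**Theorem 2.2.** Let $C$ be as above. Let $h$ be a fixed polynomial plus a positive multiple of a standard Gaussian polynomial of the same multidegree, and let $p_x$ be the density of $h(x)$ at $0$. Then, summing over the simple zeros of $h$ on $C$,

$$\mathbb E\sum_x\frac{|\tau_j|^2}{|h'(x)\tau|^2}\le\int_Cp_x|\tau_j|^2\,dA.\tag{2}$$

**Proof.** For a nonnegative weight $w$, the Kac–Rice formula (Ref. 3) reads

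$$\mathbb E\sum_xw=\int_Cp_x\,\mathbb E\big[\,|h'(x)\tau|^2w\;\big|\;h(x)=0\,\big]\,dA.$$

Take for $w$ the summand of (2) where $h'(x)\tau\ne0$, and $w=0$ elsewhere. □

A *state* is a pair $(I,k)$ with $I\subset\{1,\dots,n\}$, $0\le k_j\le n_j$, and $\sum k_j=\operatorname{card}I$. There are at most $4^n$ states. Let $B(I,k)$ be the coefficient of $\omega^k$ in $\prod_{i\in I}\sum_jd_{ij}\omega_j$, with $B=0$ if $k$ has a negative entry. It is an integer between $0$ and $D^n$. The state is *admissible* if $B(I,k)>0$. If $e_j$ is the $j$th unit multi-index, then

$$B(I,k)=\sum_jd_{ij}\,B(I\setminus i,k-e_j),\qquad\forall i\in I.\tag{3}$$

Let $A(I,k)$ be the square matrix which has $k_j$ copies of the column $(d_{ij})_{i\in I}$. Its permanent is

$$\operatorname{per}A(I,k)=B(I,k)\prod_jk_j!.\tag{4}$$

Admissibility can therefore be tested by bipartite matching. By Hall's theorem, (1) says exactly that the full state is admissible.

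**Theorem 2.3.** See Ref. 4. The permanent of a nonnegative integer matrix can be estimated within a factor $e^{\pm\eta}$, with failure probability at most $\beta$, in time polynomial in the size of the matrix, $1/\eta$, and $\log(1/\beta)$.

## 3. Brief Review of Earlier Results

The local theory of nonconvex projections has advanced considerably since Ref. 1. Convergence near an intersection point is known for transversal manifolds (Ref. 5), for transversal closed sets (Ref. 6), for suitably regular subanalytic sets (Ref. 7), and under related hypotheses in spaces of bounded curvature (Ref. 8). These results assume that a good starting point is available. Such points have been constructed for particular random models, phase retrieval for example (Ref. 9).

For a single projective space, finding a starting point for Newton's method in average polynomial time is Smale's 17th problem (Ref. 10). Beltrán and Pardo solved it with a randomized algorithm (Ref. 11). Bürgisser and Cucker proved a smoothed bound (Ref. 12), and Lairez obtained quasilinear average cost (Ref. 13). The case $p=1$ of our theorem is thus essentially known. From this literature we take the idea of following a uniformly distributed zero and bounding the work by an integral of the squared condition number. These results do not transfer to products by homogenizing in $\mathbb P^n$, since doing so generally creates spurious zeros at infinity.

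For several factors, start systems made of products of linear forms go back to Morgan and Sommese (Ref. 14). Introducing equations one at a time is the principle of regeneration (Ref. 15). Newton's method on products was studied in Ref. 16. Malajovich (Ref. 17) bounded the cost of computing all the zeros of a random sparse system, but their number can be exponential in $N$. We know of no earlier polynomial bound for finding one zero with an arbitrary pattern of multidegrees, even on average.

The path-exchange inequality (6) below is of a kind used in the analysis of algorithms for the permanent (Ref. 18). What we add is its use to select a metric and an order of the constraints.

## 4. Finding a Point of Attraction

**4.1. Choice of the Metric and of the Order.**

**Lemma 4.1.** Let $A$ be a square matrix of nonnegative integers with $\operatorname{per}A>0$. Let $A^{i,b}$ be obtained by deleting row $i$ and column $b$, and put

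$$\rho_{ib}=\operatorname{per}A^{i,b}/\operatorname{per}A,\qquad\alpha_i=\max_b\rho_{ib}.$$

Then:

(i) $\rho_{ib}\,\alpha_l\le2\alpha_i$ for every $i$, whenever $A_{lb}\ge1$;

(ii) $\min_i\alpha_i\le2$.

**Proof.** Let $A_{lb}\ge1$, so that $\rho_{lb}\le1$. For (i), it suffices to prove that

$$\rho_{ib}\,\rho_{lc}\le2\rho_{ic}\quad\text{for every column }c.\tag{5}$$

This is immediate if $i=l$ or $b=c$. Otherwise, regard permanents as weighted sums of matchings. Take a matching $M_1$ which misses exactly $i$ and $b$, and a matching $M_2$ which misses exactly $l$ and $c$.

The alternating path from $i$ leaves rows along $M_2$ and columns along $M_1$, so it ends at $b$ or at $l$. Exchange the two matchings along this path. If it ends at $b$, we obtain a perfect matching and one which misses $i,l,b,c$. If it ends at $l$, we obtain matchings which miss $l,b$ and $i,c$, respectively. The exchange is reversible and preserves the product of the weights. Hence

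$$\operatorname{per}A^{i,b}\operatorname{per}A^{l,c}\le\operatorname{per}A\,\operatorname{per}A^{il,bc}+\operatorname{per}A^{l,b}\operatorname{per}A^{i,c}.\tag{6}$$

Since $A_{lb}\ge1$, we have $\operatorname{per}A^{il,bc}\le\operatorname{per}A^{i,c}$ and $\operatorname{per}A^{l,b}\le\operatorname{per}A$. This proves (5).

For (ii), take any row $i$, a column $b$ with $\rho_{ib}=\alpha_i>0$, and a row $l$ with $A_{lb}\ge1$. Then (i) gives $\alpha_l\le2$. □

To each admissible state we attach an estimate $\hat B(I,k)$. It is obtained from (4) and Theorem 2.3, with

$$\eta=1/(4n),\qquad\beta=(4D^4)^{-n},$$

and is then truncated to $[1,D^n]$. We put $\hat B=0$ where $B=0$. An estimate is computed only when first needed, but in the analysis we regard the whole table as drawn in advance. The table is *accurate* if every entry is within a factor $e^{\pm\eta}$ of its true value. It is inaccurate with probability at most $D^{-4n}$.

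**Definition 4.1.** Let $(I,k)$ be admissible, with $I\neq\varnothing$. For $i\in I$ and active $j$, let

$$r_{ij}=B(I\setminus i,k-e_j)/B(I,k),$$

and let $\hat r_{ij}$ be the same ratio of estimates. The *weights* of the state are

$$\lambda_i=\max\Big\{1,\ \max_{j\text{ active}}\hat r_{ij}/k_j\Big\},\qquad\mu_j=\max\{\lambda_i\mid i\in I,\ d_{ij}>0\},$$

with $\mu_j=1$ for inactive $j$. The *pivot* $i_*$ is the first index minimizing $\lambda_i$. We set

$$\Lambda=\lambda_{i_*}^{1/2},\qquad\Theta=\sum_{i\in I}\ \sum_{j\text{ active}}\mu_jr_{ij}/\lambda_i.$$

For every table, the weights lie in $[1,D^n]$, we have $\Lambda\Theta\le n^2D^{3n}$, and

$$\lambda_i\le\mu_j\quad\text{whenever }j\text{ is active and }d_{ij}>0.\tag{7}$$

**Lemma 4.2.** If the table is accurate, then $\Lambda\le2$ and $\Theta\le8n^2$.

**Proof.** Apply Lemma 4.1 to $A(I,k)$. By (4), $\rho_{ib}=r_{ij}/k_j$ when $b$ is a copy of column $j$. Accuracy gives

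$$\alpha_i/2\le\lambda_i\le\max\{1,2\alpha_i\}.$$

Part (ii) yields $\lambda_{i_*}\le4$. If $l$ attains the maximum defining $\mu_j$, part (i) yields

$$\mu_jr_{ij}/k_j\le\max\{\rho_{ib},\,2\rho_{ib}\alpha_l\}\le4\alpha_i\le8\lambda_i.$$

Multiply by $k_j/\lambda_i$ and sum over $i$ and $j$. □

**Example 4.1.** In $(\mathbb P^1)^n$, let $d_{ii}=1$ and $d_{i,i-1}=2$, all other degrees being zero. Then $B=1$, but $r_{1n}=2^{n-1}$, so $\Theta$ would be exponential if all weights were $1$. With exact Bézout numbers, Definition 4.1 gives $\lambda_i=\mu_i=2^{n-i}$ and $i_*=n$, and every nonzero term of $\Theta$ equals $1$.

**4.2. Local Convergence.** Fix an admissible state $(I,k)$, its weights, and a subproduct $Y$ of type $k$. For $i\in I$, let $h_i$ have multidegree at most $d_i$ and norm at most $R$. Put

$$L=3\sqrt n\,D^2R,\qquad F=L^{-1}\big(\lambda_i^{1/2}h_i\big)_{i\in I}.$$

Only the active variables are allowed to vary. We use the norm $\|\cdot\|_\mu$ on the variables and the Euclidean norm on the values of $F$.

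On the convex set where all $|y_j|\le1+1/D$, multilinearity gives

$$|h_i'(y)v|\le3DR\max|v_j|,\qquad|h_i''(y)(v,w)|\le3D^2R\max|v_j|\max|w_j|,$$

the maxima being over the active $j$ with $d_{ij}>0$. By (7), $\lambda_i^{1/2}\max|v_j|\le\|v\|_\mu$. Hence, on that set,

$$\|F'(y)\|\le1/D,\qquad\|F''(y)\|\le1.\tag{8}$$

These bounds do not depend on the size of the weights.

Let $J(x)$ be the restriction of $F'(x)$ to $T_x$. Let $\kappa(x)$ be the Frobenius norm of $J(x)^{-1}$, with $\kappa(x)=\infty$ if $J(x)$ is singular. By (8), $\kappa\ge D\ge1$. The *Newton step* sends $x$ to the point represented by $x-J(x)^{-1}F(x)$. Neither this point nor $\kappa(x)$ depends on the unit representatives, and both can be computed in $N^{O(1)}$ operations.

**Lemma 4.3.**

(i) $|1/\kappa(x)-1/\kappa(y)|\le2\operatorname{dist}_\mu(x,y)$ for all $x,y\in Y$.

(ii) Let $\zeta$ be a zero with $\kappa(\zeta)<\infty$, and suppose that $\delta=\operatorname{dist}_\mu(x,\zeta)\le1/(4\kappa(\zeta))$. Then the Newton step brings $x$ within distance $\frac54\kappa(\zeta)\delta^2\le\delta/3$ of $\zeta$.

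**Proof.** (i) Choose representatives with $\langle x_j,y_j\rangle\ge0$, and let $U_j$ be the plane rotation taking $x_j$ to $y_j$. Then $U=(U_j)$ maps $T_x$ isometrically onto $T_y$. Both $\|x-y\|_\mu$ and $\|U-\mathrm{Id}\|$ are at most $\operatorname{dist}_\mu(x,y)$. By (8),

$$\|J(y)U-J(x)\|\le2\operatorname{dist}_\mu(x,y).$$

The identity $G^{-1}-K^{-1}=G^{-1}(K-G)K^{-1}$ shows that $G\mapsto1/\|G^{-1}\|_{\rm Frob}$ is $1$-Lipschitz for the operator norm. The assertion follows.

(ii) By (i), $\kappa(x)\le2\kappa(\zeta)$. Represent $\zeta$ by $x+z$, with $z\in T_x$. Each $|z_j|$ is the tangent of an angle at most $1/4$, so $\|z\|_\mu\le1.1\delta\le1/D$. Since $F(x+z)=0$, Taylor's formula gives

$$\|z+J(x)^{-1}F(x)\|_\mu\le\tfrac12\kappa(x)\|z\|_\mu^2\le\tfrac54\kappa(\zeta)\delta^2.$$

Finally, the map from $v\in T_x$ to the point represented by $x+v$ is $1$-Lipschitz. □

The next result is a quantitative form of local linear convergence at a transversal intersection; compare Ref. 5.

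**Proposition 4.1.** There is an absolute constant $c>0$ with the following property. Let $Y=X$ and $h_i=f_i$, and let $\zeta\in S$ have $\kappa=\kappa(\zeta)<\infty$. If $\operatorname{dist}_\mu(x,\zeta)\le c\,n^{-6}\kappa^{-5}$, then

$$\operatorname{dist}_\mu(y,\zeta)\le\Big(1-\frac1{4n^2\kappa^2}\Big)\operatorname{dist}_\mu(x,\zeta),\qquad\forall y\in\Pi(x).$$

**Proof.** Identify $v\in T_\zeta$ with the point represented by $\zeta+v$, and omit the subscript from $\|\cdot\|_\mu$. On the ball $\|v\|\le3r$, for small $r$, the metric agrees with the norm distance within a factor $1+O(r^2)$. The rows $J_i$ of $J(\zeta)$ have norms between $1/\kappa$ and $1$. Let $Q_i$ be the orthogonal projection onto $\ker J_i$.

First apply $Q=Q_1\cdots Q_n$ to a vector $v$. The squared lengths of the $n$ steps add up to $\Delta=\|v\|^2-\|Qv\|^2$. Thus $v$ is within $\sqrt{n\Delta}$ of every $\ker J_i$, and $\|v\|\le\kappa|J(\zeta)v|\le\kappa n\sqrt\Delta$. It follows that

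$$\|Qv\|\le\big(1-1/(2n^2\kappa^2)\big)\|v\|.\tag{9}$$

Next let $\|v\|\le r$, with $\kappa r$ small, and let $w\in\Pi_i(v)$. Since $\zeta\in S_i$, we have $\|w\|\le3r$. Then (8) and $F_i(w)=0$ give $\|w-Q_iw\|=O(\kappa r^2)$.

Conversely, $S_i$ has a point within $2\kappa r^2$ of $Q_iv$. Indeed, let $a$ be a unit normal to $\ker J_i$. On the circle $|t|=2\kappa r^2$,

$$|F_i(Q_iv+ta)-tJ_ia|\le\tfrac12(r+|t|)^2<|tJ_ia|,$$

and Rouché's theorem applies. Since $w$ is a nearest point, we obtain

$$\|v-Q_iw\|\le\|v-Q_iv\|+O(\kappa r^2).$$

By Pythagoras' theorem, $\|Q_iw-Q_iv\|^2=O(\kappa r^3)$. Hence

$$\|w-Q_iv\|=O\big(r\sqrt{\kappa r}\big).\tag{10}$$

Now let $v$ represent $x$, and take $r=2\|v\|$. For small $c$, the $n$ errors (10) add up to at most $\|v\|/(8n^2\kappa^2)$. As the $Q_i$ are nonexpansive, all intermediate points stay in the ball of radius $r$, and $y$ differs from $Qv$ by at most that sum. The result follows from (9), because the factor $1+O(r^2)$ is absorbed when $c$ is small. □

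**4.3. Moving One Set.** Let the pivot polynomial move along a segment $(1-t)h^0+th^1$, $0\le t\le1$, while the other polynomials stay fixed. Take for $R$ the largest of $1$, $\|h^0\|$, $\|h^1\|$, and the norms of the fixed polynomials. Suppose that the system is regular for every $t$. Each zero $\zeta_0$ then continues to a path of zeros $\zeta_t$. Let $\kappa_t$ be the value of $\kappa(\zeta_t)$ for the system at time $t$.

**Lemma 4.4.** Suppose that we are given $\zeta_0$ itself, or a point of $Y$ to which Lemma 4.3(ii) applies for an earlier system, on a subproduct of $Y$, with the same zero $\zeta_0$. The earlier weights may be different. Then a point within $1/(10\kappa_1)$ of $\zeta_1$ can be computed in

$$O\Big(\Lambda\int_0^1\kappa_t^2\,dt+n\log D\Big)\tag{11}$$

Newton steps and evaluations of $\kappa$.

**Proof.** Only the pivot coordinate of $F$ depends on $t$. Hence $|\partial_tF|\le\Lambda$ and $\|\partial_tJ\|\le1$ on $Y$. With Lemma 4.3(i), this gives

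$$\|\dot\zeta_t\|_\mu\le\Lambda\kappa_t,\qquad\Big|\frac d{dt}\kappa_t^{-1}\Big|\le4\Lambda\kappa_t,\qquad\Big|\frac d{dt}\kappa_t^{-2}\Big|\le8\Lambda.\tag{12}$$

We shall establish, and then maintain, the condition

$$\operatorname{dist}_\mu(x,\zeta_t)\le1/(10\kappa_t).\tag{13}$$

All weights lie in $[1,D^n]$. After $\nu$ Newton steps for the earlier system, the distance to $\zeta_0$ in the present metric is therefore at most $\delta_\nu=3^{-\nu}D^{n/2}$. Stop when $\delta_\nu\kappa(x)\le1/12$, where $\kappa$ refers to the present system at $t=0$. By Lemma 4.3(i), this test implies (13), and it succeeds once $\delta_\nu\le1/(14\kappa_0)$. By (12),

$$\log\kappa_0\le\min_t\log\kappa_t+4\Lambda\int_0^1\kappa_t^2\,dt\le5\Lambda\int_0^1\kappa_t^2\,dt.$$

Thus this phase respects (11).

Suppose now that (13) holds at time $t$. Increase $t$ by $\Delta=1/(50\Lambda\kappa(x)^2)$, stopping at $1$ if necessary, and take one Newton step. By Lemma 4.3(i),

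$$0.0128\le\Lambda\kappa_t^2\Delta\le0.0288.$$

By (12), for $u$ in the time interval traversed, $\kappa_u\le1.15\kappa_t$ and $\kappa_u^2\ge0.8\kappa_t^2$. The zero moves by at most $0.034/\kappa_t$. At the new time $u$, the point $x$ is therefore within $0.16/\kappa_u$ of $\zeta_u$, and the Newton step restores (13). Every step except the last contributes at least $0.01$ to $\Lambda\int\kappa_t^2dt$. □

**4.4. The Algorithm.** The following procedure takes an admissible state $(I,k)$ and a subproduct $Y$ of type $k$. It approximates a common zero in $Y$ of the $f_i$, $i\in I$.

**Algorithm 4.1.** If $I=\varnothing$, return the single point of $Y$. Otherwise:

*Step 1.* Compute the weights and the pivot $i_*$. Make a list $j_1,\dots,j_q$ in which each $j$ occurs $d_{i_*j}$ times.

*Step 2.* Draw independent standard Gaussian polynomials $\ell_1,\dots,\ell_q$ and $g_0,\dots,g_{q-1}$. Here $\ell_s$ is linear in the factor $j_s$, and $g_s$ has multidegree $e_{j_1}+\cdots+e_{j_s}$, so that $g_0$ is a constant. Put $g_q=f_{i_*}$.

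*Step 3.* Draw an *entry index* $s$ with probability proportional to $\hat B(I\setminus i_*,k-e_{j_s})$.

*Step 4.* Apply the algorithm to $I\setminus i_*$ on the subproduct $Y\cap\{\ell_s=0\}$.

*Step 5.* For $u=s,\dots,q$ in turn, move the pivot polynomial from $\ell_ug_{u-1}$ to $g_u$, keeping the other $f_i$ fixed. Follow the zero in $Y$ by Lemma 4.4.

The degree is raised one unit at a time so that each start polynomial is a product of only two Gaussian factors. This is used in (15) below.

A *route* is a possible sequence of entry indices, one for each level of the recursion. For a fixed table, (3) shows by induction that there are exactly $B(I,k)$ routes. In the analysis we run all of them, and let routes which reach the same recursive call share the polynomials drawn there. This does not change the distribution of any single route.

For the rest of this section, the input has the form

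$$f_i=\bar f_i+\sigma\xi_i,\qquad\|\bar f_i\|\le1,\qquad0<\sigma\le1,\tag{14}$$

where the $\bar f_i\in H_{d_i}$ are arbitrary and the $\xi_i\in H_{d_i}$ are independent standard Gaussian polynomials.

**Proposition 4.2.** Fix the table and $Y$. Almost surely, the systems on all the segments in Step 5 are regular, and each path of zeros on each segment is followed by exactly one route. In particular, the routes correspond bijectively to the common zeros of $(f_i)_{i\in I}$ in $Y$.

**Proof.** We use induction on $\operatorname{card}I$, the bijection being trivial for $I=\varnothing$. The subproducts in Step 4 are independent of the input, so the induction hypothesis applies to them.

By Theorem 2.1, the polynomials other than the pivot almost surely form a regular system and define a curve $C$. Almost surely, $\ell_u$ and $g_{u-1}$ have only simple zeros on $C$, and none in common. Thus segment $u$ is regular at $t=0$, and its zeros there are the disjoint union of the zeros of these two polynomials on $C$.

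Almost surely, the pivot polynomials which make the system irregular form a proper complex algebraic set $\Sigma$, of real codimension at least two. Fix $h^0=\ell_ug_{u-1}$. The endpoints $g_u$ for which the segment meets $\Sigma$ at some $t>0$ are of the form $(h-(1-t)h^0)/t$, with $h\in\Sigma$. They form a null set. So the whole segment is almost surely regular, and it matches its initial and final zeros bijectively.

By the induction hypothesis, the routes with entry index $u$ reach each zero of $\ell_u$ on $C$ exactly once. By induction on $u$, the routes with smaller entry index reach each zero of $g_{u-1}$ on $C$ exactly once; this is vacuous for the constant $g_0$. The assertion follows. □

**Proposition 4.3.** Fix the table, $Y$, and one segment in Step 5. Let $Z_t$ be the sum of $\kappa(\zeta)^2$ over all zeros $\zeta$ at time $t$. Then both $\mathbb E\int_0^1Z_t\,dt$ and $\mathbb EZ_1$ are

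$$O\big(nD^4N^2\,B(I,k)\,\Theta/\sigma^2\big).$$

**Proof.** Write $B=B(I,k)$, fix $t\in(0,1]$, and let $(h_i)$ be the system at time $t$. Omitting $h_i$ almost surely leaves a regular system, which defines a curve $C_i$ with unit tangent $\tau^i$. At a zero $\zeta$, column $i$ of $J(\zeta)^{-1}$ is $L\lambda_i^{-1/2}\tau^i/(h_i'(\zeta)\tau^i)$. Hence

$$\frac{Z_t}{L^2}=\sum_{i,j}\frac{\mu_j}{\lambda_i}\sum_\zeta\frac{|\tau_j^i|^2}{|h_i'(\zeta)\tau^i|^2}.$$

Lowering the multidegree of the pivot cannot increase a Bézout number. Theorem 2.1(iii) therefore gives

$$\int_{C_i}|\tau^i_j|^2dA\le\pi Br_{ij}.$$

Let $i\ne i_*$, and condition on all polynomials other than $f_i$. The density of $f_i(x)$ is at most $1/(\pi\sigma^2)$. By Theorem 2.2, the inner sum has expectation at most $Br_{ij}/\sigma^2$.

Let $i=i_*$. Apply Theorem 2.2 conditionally on everything except $g_u$, and then average over $\ell_u$ and $g_{u-1}$. This replaces $p_x$ by the density at $0$ of

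$$(1-t)\ell_u(x)g_{u-1}(x)+tg_u(x).$$

Given $a=|\ell_u(x)|$, this variable is Gaussian, with variance at least $(1-t)^2a^2+t^2\sigma^2$. Since $\mathbb Ea^{-1}=\sqrt\pi$,

$$\int_0^1\pi p_x\,dt\le\mathbb E\int_0^1\frac{dt}{(1-t)^2a^2+t^2\sigma^2}=\mathbb E\frac\pi{2a\sigma}\le\frac3\sigma.\tag{15}$$

At $t=1$ we simply have $\pi p_x\le\sigma^{-2}$. Summing over $i$ and $j$ gives

$$\mathbb E\int_0^1\frac{Z_t}{L^2}\,dt\le\frac{3B\Theta}{\sigma^2},\qquad\mathbb E\frac{Z_1}{L^2}\le\frac{B\Theta}{\sigma^2}.\tag{16}$$

These bounds remain valid if all the underlying standard Gaussian variables are multiplied by a constant $b\ge1$, because the variances then only increase.

It remains to restore the random factor $L^2=9nD^4R^2$. Collect the underlying variables in a vector $\xi\in\mathbb C^M$, where $M\le4N$. Then

$$R^2\le4(1+|\xi|^2)^2\le16(M+1)^2\exp\big(|\xi|^2/(M+1)\big).$$

For $b^2=1+1/M$ and any nonnegative function $\Psi$, comparison of densities gives

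$$\mathbb E\big[\exp\big(|\xi|^2/(M+1)\big)\Psi(\xi)\big]=b^{2M}\,\mathbb E\Psi(b\xi)\le3\,\mathbb E\Psi(b\xi).$$

Apply this to the two random variables in (16). □

**4.5. Main Result.**

**Theorem 4.1.** There is a randomized algorithm with the following properties. Let the multidegrees $d_1,\dots,d_n$ satisfy (1), and let the input be distributed as in (14). Almost surely, the algorithm stops and returns weights $\mu$ and a point $x^0\in X$ such that, for some $\zeta\in S$ and some $\gamma>1$:

(i) $x^0$ is a point of attraction of $\{S_1,\dots,S_n\}$ in $(X,\operatorname{dist}_\mu)$, and every SOSP from $x^0$ satisfies

$$\operatorname{dist}_\mu(x^\nu,\zeta)\le(1-1/\gamma)^\nu;$$

(ii) after $\nu$ Newton steps from $x^0$, the distance to $\zeta$ is at most $2^{-2^\nu}$.

The expected number of operations and the expectation of $\gamma$ are at most $N^{O(1)}/\sigma^2$. The expected number of Newton steps used to compute $x^0$ is $O(n^4D^5N^2/\sigma^2)$. Expectations are over the noise and the random choices of the algorithm, and the bounds are uniform in the $\bar f_i$.

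**Proof.** Run Algorithm 4.1 on the full state, which is admissible by (1). Let $\mu$ be the weights of that state and $B$ its Bézout number. By Proposition 4.2 and Lemma 4.4, we almost surely obtain a point within $1/(10\kappa)$ of a zero $\zeta$. Here $\kappa=\kappa(\zeta)$ is taken at the end of the last segment.

Lemma 4.3(i) lets us compute $\kappa$ within a constant factor. A further $O(\log(2n\kappa))$ Newton steps therefore produce a point $x^0$ in the ball of Proposition 4.1. That proposition gives the rate in (i), with $\gamma=4n^2\kappa^2$. It also applies at every point of the finite set $S$, so the radius of attraction is positive. Hence $x^0$ is a point of attraction.

For (ii), let $\delta$ be the current distance to $\zeta$. The quantity $\frac54\kappa\delta$ is initially at most $1/8$, and by Lemma 4.3(ii) each Newton step replaces it by at most its square.

To bound the cost, fix the table, and let $K\ge n^2$ be an upper bound for $\Lambda\Theta$ over all states. Let $W(I,k)$ be the supremum, over subproducts $Y$ of type $k$, of the expected number of Newton steps summed over all routes. There are at most $D$ segments in a call, and each path of zeros belongs to exactly one route. Lemma 4.4 and Proposition 4.3 give

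$$W(I,k)\le\sum_jd_{i_*j}\,W(I\setminus i_*,k-e_j)+B(I,k)\,O(nD^5N^2K/\sigma^2),$$

where $W=0$ if $I$ is empty or the Bézout number vanishes. By (3) and induction, the value of $W$ for the full state is

$$B\cdot O(n^2D^5N^2K/\sigma^2).\tag{17}$$

Given the table, the route is chosen independently of all the polynomials. Suppose that the table is accurate. Each entry index $s$ then has probability at most

$$e^{2\eta}B(I\setminus i_*,k-e_{j_s})/B(I,k).$$

The product of these ratios along a route telescopes. Thus each route has probability at most $e^{2n\eta}/B\le2/B$. By Lemma 4.2 we may take $K=16n^2$, and (17) gives the stated number of steps.

Suppose that the table is inaccurate. Each route has probability at most $1\le D^n/B$, and we may take $K=n^2D^{3n}$. The bound is multiplied by at most $D^{4n}$, but this case has probability at most $D^{-4n}$.

The same two cases, with the bound for $\mathbb EZ_1$, give

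$$\mathbb E\kappa^2=O(n^3D^4N^2/\sigma^2).$$

This bounds $\mathbb E\gamma$ and the cost of the final refinement. Lastly, a run consults only $O(n^3)$ entries of the table. Each entry, like each Newton step, costs $N^{O(1)}$ operations. □

**Comment 4.1.** The choice $\bar f_i=0$ and $\sigma=1$ gives average polynomial time for Gaussian multihomogeneous systems of every pattern satisfying (1). If (1) fails, then $B=0$, and the sets defined by (14) almost surely have no common point. Thus no weaker condition on the multidegrees is possible.

## 5. Applications

**5.1. Data without Noise.** The noise in (14) can be supplied by the algorithm itself.

**Theorem 5.1.** Let $\bar f_1,\dots,\bar f_m$ be arbitrary multihomogeneous polynomials of norm at most $1$ whose multidegrees satisfy (1), and let $0<\epsilon\le1$. A randomized algorithm finds a point $x\in X$ with

$$|\bar f_i(x)|\le\epsilon,\qquad i=1,\dots,m,$$

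in an expected number of operations at most $(N+n)^{O(1)}/\epsilon^2$.

**Proof.** By Hall's theorem, each equation can be assigned a factor in which it has positive degree, factor $j$ being used at most $n_j$ times. Add a linear equation for each unused place. This gives $n$ equations satisfying (1), with $N'\le N+n(n+1)$ coefficients.

Take $\sigma=\epsilon/(4\sqrt{N'})$, and draw the noise in (14) repeatedly until $\sum\|\xi_i\|^2\le4N'$. This event has probability at least $3/4$, so conditioning on it multiplies the expected cost in Theorem 4.1 by at most $4/3$.

The zero $\zeta$ obtained there satisfies $|\bar f_i(\zeta)|\le\sigma\|\xi_i\|\le\epsilon/2$. Use Newton steps to find $x$ within $\epsilon/(2D)$ of $\zeta$. By multilinearity, $|\bar f_i(x)|\le|\bar f_i(\zeta)|+\epsilon/2$. □

**Comment 5.1.** Condition (1) cannot be replaced by the mere existence of a solution, unless 3-satisfiability has a randomized polynomial-time algorithm in the same model. To see this, represent a Boolean variable by $x_j=(x_{j0},x_{j1})$. Represent a clause on three distinct variables by the product of the three coordinates indexed by the values which falsify it. A satisfying assignment gives a common zero. If all the products have modulus at most $1/3<2^{-3/2}$, then choosing the larger coordinate of each $x_j$ satisfies every clause.

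**5.2. Quantum Satisfiability.** An instance consists of rank-one orthogonal projectors $P_1,\dots,P_m$, each acting on at most a fixed number of $n$ qubits. It has a *system of distinct representatives* if each projector can be assigned its own qubit among those on which it acts.

Laumann *et al.* (Ref. 19) showed that such an instance has a product state annihilated by all the projectors. Efficient algorithms were found for special families of interaction graphs (Ref. 20). Aldi, Gharibian, and Rudolph (Ref. 21) showed that the general problem is complete for a class of search problems based on the multihomogeneous Bézout theorem.

**Corollary 5.1.** Consider an instance with a system of distinct representatives.

(i) For arbitrary projectors, a product state $\psi$ with $\sum_i\langle\psi,P_i\psi\rangle\le\epsilon$ can be found in an expected number of operations polynomial in $n$ and $1/\epsilon$.

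(ii) If the projectors are independent and uniformly distributed, the interaction graph being arbitrary, an exact product solution can be approximated within distance $\epsilon$ in an expected number of operations polynomial in $n$ and $\log(1/\epsilon)$.

**Proof.** For $\psi=x_1\otimes\cdots\otimes x_n$, we have $\langle\psi,P_i\psi\rangle=|f_i(x)|^2$, where $f_i$ is a multilinear form of norm $1$ in the qubits on which $P_i$ acts. The representatives give (1) on $(\mathbb P^1)^n$. Part (i) is Theorem 5.1 with tolerance $\sqrt{\epsilon/m}$.

For (ii), multiply each $f_i$ by an independent random scalar so that it becomes standard Gaussian. Add Gaussian linear equations for the unassigned qubits, and apply Theorem 4.1(ii). □

## 6. Conclusions

For complex hypersurfaces in a product of projective spaces, the combinatorial condition which guarantees a common point also guarantees that a point of attraction can be found in smoothed polynomial time. The freedom to choose the metric, which the framework of Ref. 1 allows, is central to the proof. The weights remove the exponential amplification between constraints, and the pivot is a constraint which can be moved at polynomial expected cost.

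The results have several limits. They concern complex solutions and exact arithmetic, and the input size counts all monomials of the given multidegrees. The search phase uses Newton steps, and the cost of the exact projections in the subsequent SOSP is not counted. For data without noise, the dependence on the tolerance is polynomial in $1/\epsilon$, so the worst-case problem at exponentially small tolerance is not settled.
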